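# A Short Privacy Proof for Cloud-based MPC with Encrypted Data and Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alexandru, Morari and Pappas proposed a client-server and a two-server protocol for Model Predictive Control (MPC) on encrypted data. We give a short proof of their privacy that also covers the internals of the comparison subprotocol. We assume semi-honest, non-colluding servers, semantically secure encryption, sufficiently long blinding values and no overflow. The proof runs the whole protocol once without encryption. A server with no secret key is then handled by one challenge ciphertext per key, and the server with the keys by one product of probabilities. As printed, the two-server theorem is false, because comparisons of equal values leak. We prove it for the printed protocol whenever such ties have negligible probability. We prove it for all inputs after a one-term correction that adds no message and changes no output.

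## I. Introduction

A plant that delegates its MPC computation to the cloud exposes its state, constraints and control inputs. Additively homomorphic encryption protects the linear steps of the computation. The projection onto the constraints, however, needs help from a party that can decrypt. In [1], this party is either the client or a second server. The main result there, [1, Theorem 2], states that in the second case neither server learns anything about the private data.

The protocol nests an interactive comparison inside a projection, inside an iterative solver. A proof that follows this structure must simulate each layer and then join the simulations. We show that the structure can be ignored.

### A. Contributions

We treat an execution as one sequence of plaintexts. The proof has two steps.

1. Every message is a fresh encryption, and all plaintexts can be computed from the data and the coins without a secret key. This settles privacy against any server that holds no secret key.
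2. Every plaintext sent to the key-holding server has a random mask of its own. When these plaintexts are listed in the order in which their masks are drawn, their joint probability is a product of constants, outside a negligible event.

There are no per-iteration simulators, no chain of intermediate views over the iterations and no composition theorem. The security of the comparison is not assumed. The only cryptographic hypothesis is the semantic security of the two cryptosystems, and the reduction loses no factor depending on the number of iterations.

The second step also reveals an error in [1]. Swapping two values at random hides the result of comparing them only if they differ. Consequently, **[1, Theorem 2] does not hold for all inputs as printed** (Proposition 1). It does hold for all inputs once the first server subtracts its swap bit from the difference being compared. Theorem 2 treats the printed and the corrected protocols together.

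### B. Related work

The proof in [1] is an outline. It relies on [6] for the blinding inside the comparison and refers to [2] for explicit simulators. The closest detailed proof is [2, Appendix C], for a companion protocol. It constructs simulators for individual iterations and links them through a sequence of intermediate views. A variant of the MPC protocol with an encrypted model is studied in [3].

Our tools are known. The comparison is due to Damgård, Geisler and Krøigaard (DGK) [5], and we use Veugen's statistically blinded version [6], including its extra entry for equality. Generating all ciphertexts from one encryption of 0 or 1 is the idea behind lossy encryption from rerandomizable schemes [7]. Additive blinding is standard; see, e.g., [8]. Perturbing operands to avoid equality also appears in [9]. Our contribution is the arrangement of these tools into a single argument, together with the treatment of ties in [1].

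The fixed-point error estimates of [1] are separate results, which we neither use nor reprove.

## II. Problem setup

For a plant $x^+=Ax+Bu$ with $m$ inputs, horizon $N$ and cost matrices $P,Q,R$, input-constrained MPC solves

$$\min_{-l_u\preceq U\preceq h_u}\ \tfrac12U^\top HU+U^\top F^\top x,\qquad U\in\mathbb R^{Nm},$$

and applies the first $m$ components of the solution.

### A. Solution without privacy requirements

Let $H_f,F_f$ be $H,F$ multiplied by the step size. Starting from $z_0=U_0$, the projected fast gradient method performs, for $k=0,\dots,K-1$,

$$t_k=(I-H_f)z_k-F_f^\top x,\tag{1a}$$
$$U_{k+1}=\max(\min(t_k,h_u),-l_u),\tag{1b}$$
$$z_{k+1}=(1+\eta)U_{k+1}-\eta U_k.\tag{1c}$$

It returns $u=(U_K)_{1:m}$. The vector $U_0$ is either zero or a warm start, which the server holds in encrypted form. From now on, all quantities are fixed-point numbers scaled to integers.

### B. Privacy objectives

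The *data* $x,l_u,h_u$ and the warm start are private, as is $u$. The matrices, $\eta$, $K$ and the word lengths are public. The servers are semi-honest: they follow the protocol and record what they see. The *view* of a party consists of its input, including its keys, its coins and the messages it receives.

**Definition 1** ([1, Definition 3], [10, Ch. 7]). A protocol is *private* with respect to a party if a probabilistic polynomial-time simulator, given only that party's input and output, produces a distribution computationally indistinguishable from its view.

The servers have no output, and each server's view is considered separately.

A *pad* for an integer $v$ with a public bound $|v|<2^p$ is a new uniform element $r$ of $\{1,\dots,2^{p+\lambda}-1\}$. We call $v+r$ a *padded value*. The following assumption makes the setting of [1] explicit, with security parameter $\sigma$.

**Assumption 1.**

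(i) Keys are generated honestly and independently. The Paillier and DGK schemes are semantically secure against nonuniform polynomial-time adversaries.

(ii) The dimensions, word lengths, $K$ and $\lambda$ are polynomially bounded in $\sigma$, and $2^{-\lambda}$ is negligible.

(iii) There is no overflow. Compared values are $l$-bit integers, so they differ by less than $2^l$. Values to be padded obey their public bounds. The Paillier moduli are large enough to represent every plaintext as a signed integer.

## III. Partially homomorphic cryptosystems

The Paillier [4] and DGK [5] schemes have a common form. The public key specifies an abelian group, a subgroup $G_0$ and an element $g$. The encryptions of $\mu$ form the coset $g^\mu G_0$. Affine functions with known integer coefficients can therefore be evaluated on encrypted values.

A *fresh* encryption of $\mu$ is a uniform element of its coset. To *refresh* a ciphertext is to multiply it by a new uniform element of $G_0$. Homomorphically adding a newly encrypted value has the same effect.

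For Paillier with modulus $N_\sigma$, the subgroup $G_0$ consists of the $N_\sigma$-th powers in $\mathbb Z_{N_\sigma^2}^*$. For DGK, $G_0$ has a public generator and the plaintexts lie in $\mathbb Z_q$, for a prime $q>3l$. DGK samples $G_0$ with negligible statistical error. We treat this sampling as exact, which changes the distances below by a negligible amount.

Coins other than encryption randomness are called *masks*. The *clear run* of a protocol is its execution with all encryptions and decryptions omitted. In the protocols below, every decision depends only on plaintexts and masks. Hence the clear run computes the plaintext of every message from the data and masks, in polynomial time and without a secret key. The order of the messages and the key used for each are public.

**Lemma 1.** *Consider such a protocol, with at most three keys, and a party that receives only ciphertexts just refreshed by their senders.*

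*(a) Its view is distributed as its input, its coins, and independent fresh encryptions of the plaintexts sent to it in the clear run.*

*(b) Suppose its input can be generated efficiently from the data and the public keys. Then, under Assumption 1, the protocol is private with respect to this party.*

*Proof.* (a) Fix the keys, the inputs, all masks and the party's own coins. This fixes the coset of every message it receives. Whatever happened earlier, refreshing makes that message uniform on its coset.

(b) The simulator outputs the party's input, new coins and fresh encryptions of zero.

Suppose we are given the public keys and one ciphertext $w_i$ under each key $i$. With the data as advice, generate the party's input and coins and perform the clear run. Whenever the party is sent $\mu$ under key $i$, give it a refreshed copy of $w_i^\mu$.

If every $w_i$ encrypts 1, this produces the real view, by (a). If every $w_i$ encrypts 0, it produces the simulated view. The keys are independent, so the distinguishing advantage is at most the sum, over the keys, of an advantage in telling one encryption of 1 from one of 0. This is negligible. ∎

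## IV. Client-server architecture

Here the client $C$ owns the only secret key. We write $[[\cdot]]$ for Paillier encryption.

---

**Protocol 1: Client-server MPC** [1]

1. $C$ sends a fresh encryption $[[x]]$ to the server.
2. For each $k$, the server evaluates (1a) and sends $[[t_k]]$. The client decrypts, truncates, evaluates (1b) and returns a fresh encryption $[[U_{k+1}]]$. The server evaluates (1c).
3. $C$ outputs $u$.

---

**Theorem 1.** *Under Assumption 1, Protocol 1 is private with respect to a semi-honest server.*

*Proof.* The server holds no secret key and receives only fresh encryptions, so Lemma 1(b) applies. ∎

## V. Two-server architecture

Server $S_1$ holds no secret key. Server $S_2$ holds the secret keys for Paillier ciphertexts $[[\cdot]]$ and DGK ciphertexts $\langle\cdot\rangle$. The client holds the secret key for a second Paillier encryption $[\{\cdot\}]$.

Every ciphertext is refreshed before it is sent. In [1], this happens through the addition of a newly encrypted pad or zero. We write $\oplus$ for exclusive or, which is affine in one bit when the other is known.

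---

**Protocol 2: Two-server MPC** [1]

1. $C$ sends $[[x]],[[h_u]],[[-l_u]]$ to $S_1$.
2. For $k=0,\dots,K-1$:
   - $S_1$ evaluates (1a).
   - For each coordinate $t$ of $t_k$, $S_1$ draws a pad $r$ and sends $[[t+r]]$. Then $S_2$ returns $[[\lfloor(t+r)/2^s\rfloor]]$, and $S_1$ subtracts $\lfloor r/2^s\rfloor$. Here $s$ is the public number of surplus fractional bits.
   - The servers evaluate (1b) on the truncated vector, calling Protocol 3 twice per coordinate.
   - $S_1$ evaluates (1c).
3. $S_1$ draws a vector of pads $\rho$ and sends $[[u+\rho]]$. Then $S_2$ returns $[\{u+\rho\}]$, and $S_1$ sends $[\{u\}]$ to $C$.

---

The next protocol is lines 11–16 of [1, Protocol 2], with the comparison written out in lines 2–5. It has a parameter $\theta$. The choice **$\theta=0$ is the printed protocol, and $\theta=1$ is the correction.**

---

**Protocol 3: Minimum or maximum of $[[t]]$ and $[[h]]$**

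1. $S_1$ draws a fair bit $c$. It sets $(a,b)=(t,h)$ if $c=0$, and $(a,b)=(h,t)$ if $c=1$. Let
$$d=2^l+b-a-\theta c.$$
2. $S_1$ draws a pad $r$ and sends $[[y]]$, where $y=d+r$. Write $y_i,r_i$, for $0\le i<l$, for the low bits of $y,r$. Server $S_2$ returns all $\langle y_i\rangle$.
3. $S_1$ draws a fair bit $\delta$ and forms DGK encryptions of
$$e_i=1-2\delta+r_i-y_i+3\sum_{i<j<l}(r_j\oplus y_j)\quad(0\le i<l),\qquad e_l=\delta+\sum_{0\le j<l}(r_j\oplus y_j).$$
It multiplies each $e_i$ by an independent uniform element of $\mathbb Z_q^*$, shuffles the list uniformly and sends it.
4. $S_2$ sets $\delta'=1$ if the list contains a zero, and $\delta'=0$ otherwise. It sends $[[\delta']]$ and $[[\lfloor y/2^l\rfloor]]$.
5. $S_1$ sends $[[\beta]]$, which $S_2$ decrypts, where
$$\beta=\lfloor y/2^l\rfloor-\lfloor r/2^l\rfloor-(1\oplus\delta\oplus\delta').$$
6. $S_1$ draws pads $r',r''$ and sends $[[a+r']],[[b+r'']]$. Server $S_2$ returns $[[\beta]]$ and $[[v]]$, where $v=a+r'$ if $\beta=1$ and $v=b+r''$ otherwise. Then $S_1$ keeps $[[v-\beta r'-(1-\beta)r'']]$. For the maximum, $a$ and $b$ exchange places in this line.

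---

Line 15 of [1] prints a plus sign for the term $\beta r'$. This is a misprint, since the pad must be subtracted to give the minimum announced there.

We first check what Protocol 3 computes. Let $\hat y,\hat r$ be the residues of $y,r$ modulo $2^l$. All $|e_i|<q$, so vanishing modulo $q$ is the same as vanishing. For $i<l$, we have $e_i=0$ exactly when $i$ is the highest position at which $\hat y,\hat r$ differ and $y_i-r_i=1-2\delta$. Also, $e_l=0$ exactly when $\delta=0$ and $\hat y=\hat r$. Thus

$$\text{the list has exactly }\delta'=\delta\oplus\mathbf 1\{\hat r\le\hat y\}\text{ zeros.}\tag{2}$$

It follows that $1\oplus\delta\oplus\delta'=\mathbf 1\{\hat y<\hat r\}$ is the carry into position $l$ in the sum $d+r$. Since $0\le d<2^{l+1}$,

$$\beta=\lfloor d/2^l\rfloor=\mathbf 1\{a+\theta c\le b\}.$$

Line 6 therefore returns the correct value for either $\theta$. Checking $c=0$ and $c=1$ gives

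$$\beta=c\oplus\mathbf 1\{t\le h\}\qquad\text{if }\theta=1\text{ or }t\ne h.\tag{3}$$

A call with $t=h$ is a *tie*. For given data, let $\tau$ be the probability that the execution contains a tie.

**Theorem 2.** *Let Assumption 1 hold, and let the servers be semi-honest and non-colluding.*

*(a) With $\theta=1$, Protocol 2 is private with respect to each server, for all data.*

*(b) With $\theta=0$, it is private with respect to $S_1$ for all data, and with respect to $S_2$ on every family of data for which $\tau$ is negligible.*

*In both cases, the view of $S_2$ is simulated within statistical distance*

$$2J\,2^{-\lambda}+(1-\theta)\tau,\qquad J=(7KN+1)m.$$

*Proof.* Lemma 1(b) applies to $S_1$. Server $S_2$ draws no masks, so by Lemma 1(a) it suffices to simulate the plaintexts sent to it. The simulator then encrypts them afresh and adds the input and new coins of $S_2$.

These plaintexts consist of three kinds of *items*: bits $\beta$, lists and padded values. There are seven padded values per coordinate and iteration, and $m$ at the end, making $J$ in all.

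In the sequence of items, replace each $\beta$ by $c\oplus\mathbf 1\{t\le h\}$. By (3), this alters the sequence with probability at most $(1-\theta)\tau$.

Each item now has its own mask: $c$ for a bit; $\delta$, the multipliers and the shuffle for a list; and the pad for a padded value. Order the items by the time their masks are drawn, so that each bit precedes the other items of its call. Every item is determined by the data, the earlier masks and its own mask. Conditional on the data and all earlier masks:

- A bit $c\oplus\mathbf 1\{t\le h\}$ is fair.
- By (2), the number of zeros in a list is a fair bit. After scaling and shuffling, the list is uniform among the vectors in $\mathbb Z_q^{l+1}$ with that many zeros.
- A padded value $v+r$ equals each integer in $[2^p,\,2^{p+\lambda}-2^p]$ with probability $1/(2^{p+\lambda}-1)$, because $|v|<2^p$. Call these integers *central*.

None of these probabilities depends on the conditioning. Let the simulator draw all items independently: bits and lists from the distributions just described, and a bare pad for each padded value.

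By the multiplication rule, every sequence whose padded values are all central has exactly the same probability in the clear run and in the simulation. A bare pad fails to be central with probability

$$\frac{2(2^p-1)}{2^{p+\lambda}-1}\le2\cdot2^{-\lambda}.$$

The two distributions thus agree pointwise on a set of probability at least $1-2J2^{-\lambda}$, so their distance is at most $2J2^{-\lambda}$. Adding $(1-\theta)\tau$ gives the stated bound. Its first term is negligible by Assumption 1(ii). ∎

**Remark 1.** The client receives only a fresh encryption of its output, so its view is simulated by encrypting $u$.

**Remark 2.** Polynomially many consecutive time steps, with warm starts, form one longer clear run. If the next state is computable in polynomial time and Assumption 1 holds throughout, the same proof applies. In that case $J$ counts all pads and $\tau$ refers to the whole run.

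## VI. Ties and trade-off

The restriction in Theorem 2(b) cannot be dropped.

**Proposition 1.** *With $\theta=0$ and no restriction on ties, Protocol 2 is not private with respect to $S_2$.*

*Proof.* Take the scalar problem with $A=1$, $B=-1$, $P=R=1/2$, $Q=1/4$, $N=K=1$, $U_0=0$ and $l_u=h_u=1$. Then $H_f=1$, $F_f=-1/2$ and $t_0=x/2$.

For $x\in\{0,2\}$, truncation is exact because the discarded bits of $t_0$ are zero. If $x=0$, the first comparison has distinct operands and $\beta$ is fair. If $x=2$, its operands are equal and $\beta=1$ in either order.

The input of $S_2$ is the same in both cases, and it has no output. Reading the first $\beta$ therefore distinguishes any simulator from one of the two views with advantage at least $1/4$, for every $\sigma$. ∎

This argument uses only the specification $\beta=\mathbf 1\{a\le b\}$ in [1], so it applies to every implementation of that comparison.

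More generally, let $\tau_j$ be the probability of a tie in call $j$. With $\theta=0$, that call returns $\beta=1$ with probability $(1+\tau_j)/2$. There are $2KNm$ calls, and $\sum_j\tau_j\ge\tau$. Reading the bit of a random call thus distinguishes the given data from any tie-free data with advantage at least $\tau/(4KNm)$. Negligible $\tau$ is therefore also necessary, for any family that contains tie-free data for each choice of its public parameters.

The correction needs no extra round, ciphertext or bit of precision. Since $S_1$ knows $c$, it simply encrypts $2^l+r-c$ instead of $2^l+r$ when forming $[[y]]$.

## VII. Conclusion

For semi-honest, non-colluding servers under Assumption 1, the privacy of both architectures follows from the clear run. Freshness reduces each view to a sequence of plaintexts. Semantic security hides that sequence from a server without keys, and the masks make it almost independent of the data for the server with keys. The only leak in the printed two-server protocol comes from ties, and subtracting the swap bit removes it.
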